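# Sample Thresholds for Interpretable Tensor Learning with Random Spatial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial tensor models are used both to predict and to explain, and the second use requires the learned factors to be the true ones. We determine the exponent of the sample size this takes in a Gaussian model. The model has $K\to\infty$ equally weighted components, $K^\tau$ tasks with Gaussian loadings ($\tau>0$), and $p\ge2$ spatial modes. The spatial factors are independent Gaussian processes with known spectrum $i^{-2\alpha}$, $\alpha>1/2$. Each task is observed in white noise, at sample size $K^{2\alpha\nu}$.

Prediction error vanishes for every $\nu>0$. Recovering the components to inverse-polynomial accuracy is impossible below $\nu=\max\{1,p(1-\tau)/(p-1)\}$ and possible above it. We give a polynomial-time algorithm for $\nu>\max\{1,2-\tau\}$. The two thresholds agree when $\tau\ge1$. When $\tau<1$ and $\nu<2-\tau$, we prove that low-degree polynomials cannot even distinguish the coarse profile of a true component from an invented one.

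## 1 Introduction

A tensor latent factor model writes a prediction function as a sum of $K$ products. In basketball, one product might combine a weight for each player, a map of shooting locations and a map of defender locations. Analysts then read these maps as styles of play.

Zheng, Yu and Yue [1] observed that two such models can predict equally well and yet show very different maps. Their multi-resolution method, MRTL, trains a full-rank tensor on a coarse grid, factorizes it, and refines the factors. They choose the factorization grid by memory considerations, and their theorem concerns the speed of a contractive iteration. The question behind the method remains: when do the data determine the factors, and when can the factors be found efficiently?

Smoothness makes this question delicate. Smooth factors put most of their energy in the same few coarse coordinates, so they are strongly correlated. The fine coordinates that distinguish them are the first to be lost in noise.

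**Our Contributions.** We answer the question at the level of exponents, for independent Gaussian factors with a known power-law spectrum observed in white noise. The computational lower bound is for low-degree polynomials.

For example, take two spatial modes as in [1], spectrum $i^{-2}$ and $\sqrt K$ tasks. Prediction succeeds with any positive power of $K$ samples per task. Recovering the components takes $K^{2+o(1)}$ samples per task. Our efficient algorithm and our low-degree bound meet at $K^{3+o(1)}$.

Three ideas drive the proofs. First, one band of resolutions in each mode is enough to separate the components, and the coarser coordinates then follow by a linear step. Second, when data are scarce, the other components hide any given one as well as independent Gaussian noise would, even on entries that are observed almost exactly. Third, the power of all low-degree tests can be bounded by inverting one formal power series.

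In this model we establish:

- The exact sample exponent for recovering the components, for every $p\ge2$ and $\tau>0$.
- A polynomial-time algorithm, which attains that exponent when $\tau\ge1$.
- A low-degree lower bound that matches the algorithm when $\tau<1$.
- An accurate model of rank $o(K)$ for every $\nu$ below the recovery threshold.

## 2 Related Work

The analyses of MRTL in [1, 2] assume contraction or strong convexity and do not address factor recovery. Gaussian process and kernel models for tensors appear in [3, 4]. The closest recovery guarantee is that of Han, Shi and Zhang [5], for one functional mode. It assumes pairwise correlations $O(K^{-2})$ between factors. Independent draws from a fixed Gaussian process have correlations of constant order.

Much more is known for *isotropic* components in $\mathbb R^m$. Generic order-three decompositions are unique up to rank of order $m^2$ [6]. Random ones can be found efficiently up to rank about $m^{3/2}$ [8, 9], following a quasi-polynomial algorithm in [7]. Subexponential algorithms interpolate between these ranks [10]. Wein [11] proved a low-degree bound at $m^{3/2}$ for hypercube components, one of which is larger than the rest. He proposed Gaussian components and side information as future directions.

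These results concern one grid. Our lower bounds must handle all resolutions at once, with shared coordinates and noise levels that differ by powers of $K$.

We borrow several techniques. Finding components as near-maximizers of the tensor is the approach of [7, 10]. Our efficient algorithm lifts to order four as in [8, 9], uses the index exchange of FOOBI [12], and rounds by the method of Ma, Shi and Steurer [8] (see also [13]). The last step of the statistical lower bound is the second-moment method for spiked tensors [14]. Bounding low-degree performance by a certificate in the latent variables follows [11, 15]. The rank count in Proposition 3.2 is standard in approximation theory [16].

## 3 Tensor Latent Factor Models

**Factors.** Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2([0,1]^d)$, ordered from coarse to fine. In the Haar basis, the first $m=2^{jd}$ elements span the functions that are constant on each of $m$ grid cells.

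Mode $0$ indexes $n_a$ tasks, and modes $1,\dots,p$ are spatial. With independent standard Gaussians $\xi_{kri}$, put
$$g_{k0}(a)=\xi_{k0a},\qquad g_{kr}=\sum_{i\ge1}i^{-\alpha}\xi_{kri}\,e_i\quad(r\ge1),$$
$$F_k=g_{k0}\otimes\cdots\otimes g_{kp},\qquad \mathcal W=K^{-1/2}\sum_{k=1}^KF_k .$$
Functions carry the $L^2$ norm of the uniform probability measure on tasks and locations. Thus $F_k$ and $\mathcal W$ typically have norms of constant order. The model of [1] has $p=2$.

**Observations.** For $I=(i_0,\dots,i_p)$, write $v(I)=i_1\cdots i_p$ and $\phi_I(\xi_k)=\prod_r\xi_{kri_r}$. We use the same notation for multi-indices on a subset of the modes. We observe
$$Y_I=\langle \mathcal W(i_0,\cdot),e_{i_1}\otimes\cdots\otimes e_{i_p}\rangle+n^{-1/2}Z_I,$$
with independent standard Gaussians $Z_I$. This is the white-noise idealization of $n$ uniformly located samples per task.

Set $N=n^{1/(2\alpha)}$ and rescale:
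$$T_I:=\sqrt K\,v(I)^\alpha Y_I=\sum_{k=1}^K\phi_I(\xi_k)+\sigma_IZ_I,\qquad \sigma_I^2=K\,(v(I)/N)^{2\alpha}.\tag{1}$$
An entry is *resolved* if $v(I)\le N$. Resolved entries have $\sigma_I^2\le K$.

**Coarse profiles.** For $t\le n_a$, call $X=(\xi_{1ri})_{0\le r\le p,\;i\le t}$ the coarse profile of the first component. In the *verification problem*, we receive $Y$ and a profile, and must decide whether the profile is $X$ or an independent copy of $X$. Recovery solves verification (Lemma 5.1).

**Main theorem.** Let $n_a=\lceil K^\tau\rceil$ and $N=K^\nu$, so that $n=K^{2\alpha\nu}$. All parameters are known. Define
$$\nu_{\rm stat}=\max\Big\{1,\frac{p(1-\tau)}{p-1}\Big\},\qquad \nu_{\rm comp}=\max\{1,2-\tau\}.$$
Then $\nu_{\rm stat}<\nu_{\rm comp}$ for $0<\tau<1$, and both equal $1$ for $\tau\ge1$.

**Theorem 3.1.** *Fix $p\ge2$, $\alpha>1/2$, $\tau>0$ and $\nu>0$, and let $K\to\infty$. There is a constant $c>0$, depending on these parameters, such that the following hold.*

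*(a) If $\nu<\nu_{\rm stat}$, take any estimator that outputs $K$ rank-one tensors. The expected fraction of the $F_k$ that lie within $(\log K)^{-\alpha-2}$ of some output tends to $0$.*

*(b) If $\nu>\nu_{\rm stat}$, some estimator outputs rank-one tensors that, after relabeling, satisfy $\max_k\|\hat F_k-F_k\|\le K^{-c}$ with probability tending to $1$.*

*(c) If $\nu>\nu_{\rm comp}$, a randomized algorithm achieves (b) in time polynomial in $K$.*

*(d) Suppose $\tau<1$ and $\nu<\nu_{\rm comp}$. Let $t\le K^c$ and $\|x\|_\infty\le\log K$. For large $K$, every polynomial $f$ of degree at most $K^c$ in finitely many entries of $Y$ satisfies*
$$\big|\mathbb E[f\mid X=x]-\mathbb Ef\big|\le K^{-c}\sqrt{\operatorname{Var}f}.$$
*The coefficients of $f$ may depend arbitrarily on $x$.*

The condition $\|X\|_\infty\le\log K$ holds with probability tending to $1$. We prove (b) and (c) in Section 4, and (a) and (d) in Section 5.

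**Conventions.** Put $\ell=\log K$. We write $a\lesssim b$ if $a\le\ell^Cb$ for a constant $C$ and large $K$. The constant $c>0$ may decrease from line to line. "With high probability" (whp) means that the failure probability is smaller than every inverse power of $K$, so polynomially many such events hold together. Matrix norms are spectral unless marked $F$.

For $y\ge1$, at most $y(1+\log y)^{q-1}$ tuples $J\in\mathbb N^q$ have product $v(J)\le y$. Dyadic summation and $2\alpha>1$ then give, for all $y>0$,
$$\sum_{J\in\mathbb N^q}\min\{1,(y/v(J))^{2\alpha}\}=O\big(y\log^{q-1}(2+y)\big).\tag{2}$$

**Proposition 3.2 (accuracy).** *Let $\hat{\mathcal W}$ have coefficients $Y_I$ on the resolved entries and $0$ elsewhere. Then $\mathbb E\|\hat{\mathcal W}-\mathcal W\|^2\lesssim N^{1-2\alpha}$, which gives vanishing error for every $\nu>0$. If $\nu<\nu_{\rm stat}$, then $\hat{\mathcal W}$ has CP rank $o(K)$.*

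*Proof.* The error is $\sum_{J\in\mathbb N^p}\min\{1/n,v(J)^{-2\alpha}\}$, and (2) applies.

Grouping entries into fibers along the task mode gives rank $\lesssim N$. Alternatively, assign each entry to the fiber along its largest spatial index. Its other spatial indices have product at most $N^{1-1/p}$, so the rank is $\lesssim n_aN^{1-1/p}$. If $\nu<\nu_{\rm stat}$, one of the two bounds is at most $K^{1-c}$. ∎

Both halves of the paper use the following estimate.

**Lemma 3.3.** *Let $\mathcal J$ be a set of polynomially many multi-indices on a fixed nonempty set of modes. Let $\Phi=(\phi_J(\xi_k))_{k,J}$, where $J\in\mathcal J$ and $k$ ranges over $K'\ge K/(2p)$ fixed components. Whp:*

*(i) for fixed weights $\omega_J\ge0$, $\ \|\Phi\operatorname{diag}(\omega)^{1/2}\|^2\lesssim K\max_J\omega_J+\sum_J\omega_J$;*

*(ii) if $|\mathcal J|\le K^{1-c}$, then $\Phi^\top\Phi\succeq (K'/4)\,\mathrm{Id}$.*

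*Proof.* Condition on the whp event that all the Gaussians involved are at most $\ell$ in absolute value. They remain independent and symmetric. So the rows of $\Phi$ are independent, have entries $\lesssim1$, and have second-moment matrix $\rho\,\mathrm{Id}$ with $\rho\in[1/2,1]$.

Apply the matrix Chernoff bounds [17] to the outer products of the weighted rows. For a sum $S$ of independent positive semidefinite matrices of norm at most $b$ and dimension $D\le K^{O(1)}$, they give $\|S\|\lesssim\|\mathbb ES\|+b$ whp. They also give $\lambda_{\min}(S)\ge\mu/2$ except with probability $De^{-\mu/(8b)}$, where $\mu=\lambda_{\min}(\mathbb ES)$. Here $b\lesssim\sum_J\omega_J$, with $\omega\equiv1$ in (ii). ∎

## 4 Multi-resolution Learning

Like MRTL, both algorithms factorize a full-rank tensor and then extend its factors to other resolutions.

> **Algorithm 1.**
> 1. Form the rescaled tensor $T$ in (1).
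> 2. Choose a box of resolved entries, with one band of resolutions in each spatial mode.
> 3. Estimate the components on this box (Lemma 4.2 or Lemma 4.4).
> 4. Estimate the coarser coordinates and the remaining task loadings by contraction (Lemma 4.1).

Consider a box $S_0\times\cdots\times S_p$ with $|S_r|=m_r$ and $V=\prod_{r=0}^pm_r$. Call it *admissible* if $S_r=(m_r,2m_r]$ for $r\ge1$, all its entries are resolved, and
$$K^c\le m_r\le V/K^{1+c}\qquad(0\le r\le p).$$
Write $a_{kr}=m_r^{-1/2}(\xi_{kri})_{i\in S_r}$ and $A_k=\bigotimes_ra_{kr}$. Gaussian concentration gives, whp for all $k,l,r$,
$$|\langle a_{kr},a_{lr}\rangle-\delta_{kl}|\lesssim m_r^{-1/2}.\tag{3}$$

### 4.1 Extension Across Resolutions

**Lemma 4.1.** *Fix an admissible box and a set $\mathcal U\supseteq S_0$ of at most $K^{-c}n_a$ tasks. Suppose tensors $\hat A_k$ are computed using only entries with $i_0\in\mathcal U$ and $i_r>m_r$ for all $r\ge1$. Suppose that whp, after relabeling, $\max_k\|\hat A_k-A_k\|_F\le K^{-c}$. Then the conclusion of Theorem 3.1(b) can be reached in polynomial additional time.*

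*Proof.* Let $u_{kr}$ be the top left singular vector of the mode-$r$ unfolding of $\hat A_k$. Choose signs so that $\langle\hat A_k,\bigotimes_ru_{kr}\rangle\ge0$. By (3) and singular vector perturbation, $\|u_{kr}-s_{kr}a_{kr}\|\le K^{-c}$ for signs $s_{kr}$ with $\prod_rs_{kr}=1$.

Call $(r,i)$ *fresh* if $r\ge1$ and $i\le m_r$, or if $r=0$ and $i\notin\mathcal U$. For a fresh pair, let $T^{r,i}$ be the slice with $i_r=i$ and all other indices in the box. Its entries are resolved. Put $u=\bigotimes_{r'\ne r}u_{kr'}$ and $z_l=\bigotimes_{r'\ne r}a_{lr'}$, and define
$$\hat\xi_{kri}=(m_r/V)^{1/2}\langle T^{r,i},u\rangle=\sum_l\xi_{lri}\langle z_l,u\rangle+\text{noise}.$$
The noise has variance at most $Km_r/V\le K^{-c}$.

The matrix with columns $z_l$ has norm $\lesssim1$ by Lemma 3.3(i). By (3), $\sum_l(\langle z_l,z_k\rangle-\delta_{kl})^2\le K^{-c}$. Since $\|u-s_{kr}z_k\|\le K^{-c}$, it follows that
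$$\sum_l(\langle z_l,u\rangle-s_{kr}\delta_{kl})^2\le K^{-c}.$$

Condition on all non-fresh coordinates and on everything used to compute the $\hat A_k$. The $\xi_{lri}$ and the noise in $T^{r,i}$ are independent of these. Hence $\hat\xi_{kri}-s_{kr}\xi_{kri}$ is a centered Gaussian of variance at most $K^{-c}$. Whp all these errors are at most $K^{-c}$.

Define $\hat g_{kr}$ from the $\hat\xi_{kri}$, setting non-fresh coordinates to zero. Whp the omitted part has squared norm $\lesssim m_r^{1-2\alpha}$ in a spatial mode and $\lesssim|\mathcal U|/n_a$ in the task mode. So $\|\hat g_{kr}-s_{kr}g_{kr}\|\le K^{-c}$. Also $\|g_{kr}\|\lesssim1$ whp. Replacing one factor at a time gives $\|\bigotimes_r\hat g_{kr}-F_k\|\le K^{-c}$. ∎

### 4.2 Factorization at the Statistical Threshold

**Lemma 4.2.** *If $\nu>\nu_{\rm stat}$, a finite search meets the hypotheses of Lemma 4.1.*

*Proof.* Choose $\mu<1$ with $1<p\mu<\nu$ and $\tau+(p-1)\mu>1$. Then choose $0<\mu_0<\min\{\mu,\tau\}$ with $\mu_0+(p-1)\mu>1$. Take $m_0=\lceil K^{\mu_0}\rceil$, $m_1=\dots=m_p=m=\lceil K^\mu\rceil$ and $\mathcal U=S_0$. This box is admissible.

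For unit vectors $u=(u_0,\dots,u_p)$, let
$$A(u)=V^{-1/2}\big\langle T|_{\rm box},\textstyle\bigotimes_ru_r\big\rangle,\qquad y_k=\prod_r\langle a_{kr},u_r\rangle.$$
We search a product of $K^{-2}$-nets of the unit spheres, which has $e^{O(m\ell)}$ points. On this net, whp, the noise satisfies $|A(u)-\sum_ky_k|\lesssim(Km/V)^{1/2}\le K^{-c}$.

*Small terms.* Put $b=\lceil m\ell^2\rceil<K$. The norm bound for Gaussian matrices and a union bound show that whp, for every set $G$ of at most $(p+1)b$ components and all unit vectors $u_r$,
$$\sum_{k\in G}\langle a_{kr},u_r\rangle^2\lesssim m/m_r.\tag{4}$$
Let $G(u)$ be the union, over $r$, of the $b$ indices with the largest $|\langle a_{kr},u_r\rangle|$. For $k\notin G(u)$, (4) gives $\langle a_{kr},u_r\rangle^2\lesssim1/m_r$ in every mode, so $y_k^2\lesssim1/V$.

Multiplying the $a_{k0}$ by independent signs preserves their law, the event (4) and the set $G(u)$. Hoeffding's inequality in these signs gives
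$$\Big|\sum_{k\notin G(u)}y_k\Big|\lesssim(bK/V)^{1/2}$$
on the event (4), except with probability $2e^{-b}$. This allows a union bound over the net.

*Intermediate terms.* Put $s=\lceil m_0^{1/4}\rceil$. By (3) and Gershgorin's theorem, every set $H$ of $s$ components satisfies
$$\sum_{k\in H}\langle a_{kr},u_r\rangle^2\le1+K^{-c}\quad\text{for all }r.\tag{5}$$
Let $H(u)\subseteq G(u)$ hold the $s$ indices with the largest $|\langle a_{k0},u_0\rangle|$. Outside $H(u)$ this quantity is at most $(2/s)^{1/2}$. Cauchy–Schwarz in modes $1$ and $2$, with (4), gives $\sum_{G(u)\setminus H(u)}|y_k|\lesssim s^{-1/2}$.

Thus there is $\eta=K^{-c}$ that bounds the errors in (3) and (5) and satisfies, whp on the whole net,
$$\Big|A(u)-\sum_{k\in H(u)}y_k\Big|\le\eta.$$

*Near-maximizers.* For each $k$, the net point closest to the normalized factors of $A_k$ has $A(u)\ge1-C\eta$, by (3). Keep every net point that passes this threshold.

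Consider a kept point. By (5) in modes $1$ and $2$, every $H'\subseteq H(u)$ satisfies
$$\sum_{k\in H'}|y_k|\le(1+O(\eta))\max_{k\in H'}|\langle a_{k0},u_0\rangle|.$$
So some $k\in H(u)$ has $|\langle a_{k0},u_0\rangle|\ge1-O(\eta)$. By (5) in mode $0$, the other indices in $H(u)$ have inner products $O(\sqrt\eta)$. By the last display, their total contribution is $O(\sqrt\eta)$. Hence $y_k\ge1-O(\sqrt\eta)$, and $\|\bigotimes_ru_r-A_k\|_F^2=O(\sqrt\eta)$.

Distinct $A_k$ are at distance $\sqrt2+o(1)$. A maximal $1$-separated subset of the kept tensors therefore contains exactly one approximation to each $A_k$. ∎

### 4.3 Factorization in Polynomial Time

The next lemma is a version of the rounding method of [8, 13]. We include its proof.

**Lemma 4.3.** *Let $o_1,\dots,o_K\in\mathbb R^m$ be orthonormal, with $m\le K^{O(1)}$, and let $\Pi=\sum_k(o_k\otimes o_k)(o_k\otimes o_k)^\top$. Given $L$ with $\|L-\Pi\|\le\epsilon=K^{-c}$, a randomized polynomial-time algorithm finds every $o_k$ whp, up to sign and error $O(\epsilon)$.*

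*Proof.* View $m^2\times m^2$ matrices as order-four tensors whose first two modes index the rows. By semidefinite programming, find $B$ with $\|B-L\|\le2\epsilon$ whose mode-1 and mode-2 unfoldings have norm at most $2$. The matrix $\Pi$ is strictly feasible.

Draw a standard Gaussian $g\in\mathbb R^{m^2}$ and reshape $Bg$ as an $m\times m$ matrix. Let $u$ be its top left singular vector. Accept $u$ if $(u\otimes u)^\top L(u\otimes u)\ge0.9$.

Fix $k$ and write $g=\zeta\,o_k\otimes o_k+g^\perp$, with the two terms orthogonal and independent. The unfolding constraints bound the matrix variance of the reshaped $Bg^\perp$ by $4$. The Gaussian series inequality [17] then gives $\Pr(\|Bg^\perp\|>y)\le2me^{-y^2/8}$. So $\|Bg^\perp\|\le C\sqrt\ell$ with probability at least $1/2$. Independently, $\zeta\ge100C\sqrt\ell$ with probability $K^{-O(1)}$.

When both events occur, $Bg/\zeta$ is within $0.01+3\epsilon$ of $o_ko_k^\top$. Then $\langle u,o_k\rangle^2\ge0.99$, and $u$ is accepted. Whp, polynomially many trials produce such a vector for every $k$.

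Conversely, an accepted $u$ has $\sum_l\langle u,o_l\rangle^4\ge0.89$, so $\langle u,o_k\rangle^2\ge0.89$ for some $k$. The reshaped vector $L(u\otimes u)$ is within $\epsilon$ of $\sum_l\langle u,o_l\rangle^2o_lo_l^\top$. Its top singular vector is therefore within $O(\epsilon)$ of $\pm o_k$. Compute these vectors and remove near-duplicates up to sign. ∎

**Lemma 4.4.** *If $\nu>\nu_{\rm comp}$, the hypotheses of Lemma 4.1 can be met in randomized polynomial time.*

*Proof.* Let $\bar\tau=\min\{\tau,1\}$. Choose $0<\delta<\bar\tau/2$ with $2-\bar\tau+(p+3)\delta<\nu$. Set
$$R=\lceil K^\delta\rceil,\quad m_0=\lceil K^{\bar\tau-2\delta}\rceil,\quad m_1=\lceil K^{1+\delta}\rceil,\quad m_r=\lceil K^{(1-\bar\tau+3\delta)/(p-1)}\rceil\ \ (r\ge2).$$
Use $2R$ disjoint blocks of $m_0$ tasks, and let $\mathcal U$ be their union. In mode $1$ use the single band $(m_1,2m_1]$. In each mode $r\ge2$ use the blocks $(jm_r,(j+1)m_r]$ for $1\le j\le2R$.

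Every entry used has $v=O(K^{2-\bar\tau+(p+3)\delta})$, so it is resolved. Also $V/m_1\ge K^{1+\delta}$ and $|\mathcal U|=O(K^{\bar\tau-\delta})$. The first blocks form an admissible box.

*Unfoldings.* Normalize each block of $\xi_k$ by the square root of its size. Let $a_k^j$ be task block $j$, and let $b_k^j$ be the tensor product of the $j$th blocks in modes $2,\dots,p$. Let $\Psi^{jj'}$ have columns $a_k^j\otimes b_k^{j'}$, and let $C$ have columns $a_{k1}$. The corresponding part of $V^{-1/2}T$ unfolds as
$$Q^{jj'}=\Psi^{jj'}C^\top+E^{jj'}.$$

Whp $\|\Psi^{jj'}\|\lesssim1$, by Lemma 3.3(i). The matrix $E^{jj'}$ has independent Gaussian entries of variance at most $K/V$, so $\|E^{jj'}\|\lesssim K^{-\delta/2}$. The Gaussian matrix $C$ has singular values $1+O(K^{-\delta/2})$. It is therefore within $O(K^{-\delta/2})$ of a matrix with orthonormal columns $o_1,\dots,o_K$.

*Lifting.* Let $P$ be the orthogonal map $a\otimes b\otimes a'\otimes b'\mapsto a\otimes b'\otimes a'\otimes b$. For $j\le R$ and $j'=j+R$, compute
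$$L_j=(Q^{jj'}\otimes Q^{j'j})^\top P\,(Q^{jj}\otimes Q^{j'j'}).$$
Define $M_j$ by the same formula with $\Psi$ in place of $Q$. Whp $\|M_j\|\lesssim1$ and
$$\|L_j-(C\otimes C)M_j(C\otimes C)^\top\|\lesssim K^{-\delta/2}.$$

The entry of $M_j$ in row $(k,l)$ and column $(k',l')$ is
$$\langle a^j_k,a^j_{k'}\rangle\,\langle b^{j'}_k,b^{j'}_{l'}\rangle\,\langle a^{j'}_l,a^{j'}_{l'}\rangle\,\langle b^j_l,b^j_{k'}\rangle .$$
The four factors are independent. So this entry has mean $1$ if $k=l=k'=l'$, and mean $0$ otherwise.

The $M_j$ use disjoint blocks, so they are independent and identically distributed. Truncate each at its whp norm bound. Since $\mathbb E\|M_j\|^2\le K^{O(1)}$, this changes the mean by less than any inverse power of $K$. The matrix Bernstein inequality [17] now gives $\|R^{-1}\sum_jM_j-\mathbb EM_1\|\lesssim R^{-1/2}$ whp. Hence
$$\Big\|R^{-1}\sum_jL_j-\sum_k(o_k\otimes o_k)(o_k\otimes o_k)^\top\Big\|\le K^{-c}.$$

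*Rounding.* Lemma 4.3 gives $\hat o_k$ within $K^{-c}$ of $\pm o_k$. Then $Q^{11}\hat o_k$ is within $K^{-c}$ of $\pm a_k^1\otimes b_k^1$, with the same sign. So $\hat A_k=(Q^{11}\hat o_k)\hat o_k^\top$, reshaped, is within $K^{-c}$ of $A_k$ in Frobenius norm. ∎

**Proof of Theorem 3.1(b) and (c).** Combine Lemma 4.1 with Lemma 4.2 for (b), and with Lemma 4.4 for (c). ∎

## 5 Analysis of Interpretable Solutions

We now show that neither threshold can be lowered, in the respective senses of Theorem 3.1(a) and (d). We first relate recovery to verification.

**Lemma 5.1.** *Let $t\ge q:=\lceil\ell\rceil$. From any $K$ rank-one tensors $\hat F_l$ computed from $Y$, one obtains an efficient test with two properties. It accepts an independent profile with probability $o(1)$. It accepts $X$ with probability at least $\Pr(\min_l\|\hat F_l-F_1\|\le\ell^{-\alpha-2})-o(1)$.*

*Proof.* The first $q$ coefficients of the mode-1 factor of $\hat F_l$ span a subspace of $\mathbb R^q$ of dimension at most one. Accept $x$ if its mode-1 coefficients $(i^{-\alpha}x_{1i})_{i\le q}$ lie within $\ell^{-\alpha-1}$ of one of these subspaces.

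For an independent profile, this requires a standard Gaussian vector to lie within $q^\alpha\ell^{-\alpha-1}=O(1/\ell)$ of one of $K$ given lines. That has probability at most $K\cdot O(1/\ell)^{q-1}=o(1)$.

With probability $1-o(1)$ we have $\prod_{r\ne1}\|g_{1r}\|\ge1/\ell$. Suppose also that $\|\hat F_l-F_1\|\le\ell^{-\alpha-2}$. Project mode $1$ onto the orthogonal complement of the mode-1 factor of $\hat F_l$. This shows that $g_{11}$ is within $\ell^{-\alpha-1}$ of the span of that factor, so $X$ is accepted. ∎

### 5.1 Sample Complexity Analysis

The main step extracts Gaussian noise from the other components. Let $\Omega=[n_a]\times[K^C]^p$ for a large integer $C$. Split components $2,\dots,K$ evenly into groups $\mathcal G_1,\dots,\mathcal G_p$. For $k\in\mathcal G_r$, reveal every factor except the one in mode $r$. Call the revealed information $\mathcal R$.

Given $\mathcal R$, the vector $(T_I-\phi_I(\xi_1))_{I\in\Omega}$ is a centered Gaussian, independent of $\xi_1$. Its covariance is
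$$\Sigma=\operatorname{diag}(\sigma_I^2)+\sum_{r=1}^p\Gamma_r .$$
Here $\Gamma_r$ is block diagonal over the slices $\{I:i_r=i\}$. Each block equals $\Phi^\top\Phi$, where $\Phi=(\phi_J(\xi_k))_{k\in\mathcal G_r,\,J}$ and $J$ ranges over multi-indices in the modes other than $r$.

**Lemma 5.2 (masking).** *If $\nu<p(1-\tau)/(p-1)$, then for some $c_0>0$, whp,*
$$\Sigma\succeq K^{c_0}n_a\operatorname{diag}\big(v(I)^{1-1/p}\big).$$

*Proof.* The hypothesis lets us choose $\mu$ with $\max\{0,\tau+\nu-1\}<\mu<(1-\tau)/(p-1)$. With $m_*=\lceil K^\mu\rceil$,
$$\max\big\{n_aN/m_*,\ \ n_am_*^{p-1},\ \ n_aN^{1-1/p}\big\}\le K^{1-c}.\tag{6}$$
Let $h(I)=\max_{r\ge1}i_r$, and call $\{I:h(I)\le m_*\}$ the *core*. Put $\kappa_I=K\max\{1,(v(I)/N)^{2\alpha}\}$.

*One slice.* Split the slice $\{i_r=i\}$ into fixed sets $A$ and $B$ with $|A|\le K^{1-c}$. Let $D$ be a fixed nonnegative diagonal matrix with $D_I\gtrsim\kappa_I$ on $B$. By Lemma 3.3(i), (2) and (6),
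$$\|\Phi_BD_B^{-1/2}\|^2\lesssim1+\frac{n_aN}{iK}\le1+\frac{m_*}{i}.$$
By Lemma 3.3(ii), every vector $u$ on the slice satisfies
$$K\|u_A\|^2\lesssim\|\Phi_Au_A\|^2\le2\|\Phi u\|^2+2\|\Phi_BD_B^{-1/2}\|^2\,u^\top Du.$$
Therefore, whp,
$$u^\top(\Gamma_r+D)u\gtrsim K\min\{1,i/m_*\}\,\|u_A\|^2.\tag{7}$$
Since $\Gamma_r+D$ is block diagonal, these inequalities can be summed over $i$. If $\Sigma\succeq D$, then also $2\Sigma\succeq\Gamma_r+D$.

*Outside the core.* Apply (7) with $D=\operatorname{diag}(\sigma_I^2)$ to the slices with $i>m_*$. Let $A$ be the resolved part of the slice. Then $|A|\lesssim n_aN/m_*$, which is small enough by (6), and $\sigma_I^2=\kappa_I$ on $B$.

Average the resulting $p$ lower bounds together with $\Sigma\succeq\operatorname{diag}(\sigma_I^2)$. This gives $\Sigma\succeq D'$ whp, for a deterministic diagonal $D'$ that vanishes on the core and has $D'_I\gtrsim\kappa_I$ elsewhere.

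*Inside the core.* Now apply (7) with $D=D'$ to the slices with $i\le m_*$. Let $A$ be the part of the slice in the core, so that $|A|=n_am_*^{p-1}$. Average over $r$, together with $\Sigma\succeq D'$. We obtain a diagonal lower bound for $\Sigma$ with entries $\gtrsim Kh(I)/m_*$ on the core and $\gtrsim\kappa_I$ elsewhere.

It remains to compare these entries with the claim. On the core, $v\le h^p$ and (6) give
$$Kh/m_*\ge K(h/m_*)^{p-1}\ge K^cn_av^{1-1/p}.$$
Elsewhere, $\kappa_I\ge K(v/N)^{1-1/p}\ge K^cn_av^{1-1/p}$. ∎

**Lemma 5.3.** *If $\nu<p(1-\tau)/(p-1)$ and $t\le K^c$ for a small enough $c>0$, then the law of $(X,Y)$ is within $o(1)$ in total variation of the product of its marginals.*

*Proof.* Replace the entries outside $\Omega$ by pure noise. Given the factors, the Kullback–Leibler cost has expectation $O(n\,n_aK^{C(1-2\alpha)})$. This is $o(1)$ for large $C$, so it suffices to consider $\Omega$.

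*Reduction to one component.* Partition $[K^C]$ using the bands $B_0=[1,t]$ and $B_j=(2^{j-1}t,2^jt]$. If $i_r\in B_{j_r}$ for $1\le r\le p$, put $|j|=\sum_rj_r$ and
$$\gamma_I=2^pK^{-c_0}n_a^{-1}\,2^{-|j|(1-1/p)}.$$
Since $v(I)\ge2^{|j|-p}$, Lemma 5.2 gives $\Sigma\succeq\operatorname{diag}(1/\gamma_I)$ whp.

Consider the observation $U_I=\phi_I(\xi_1)+\gamma_I^{-1/2}Z'_I$, with new standard Gaussians $Z'_I$. Outside an event of probability $o(1)$, we can simulate $T|_\Omega$ from $U$. To do so, draw $\mathcal R$ and add Gaussian noise of covariance $\Sigma-\operatorname{diag}(1/\gamma_I)$. It is therefore enough to show that $(X,U)$ is close to a product law.

*Second moment.* At a cost of $o(1)$, condition all relevant coordinates of $\xi_1$ to lie in $[-\ell,\ell]$. Fix $X=x$. The $\chi^2$-divergence of $U$ from pure noise satisfies
$$1+\chi^2=\mathbb E\exp\Big(\sum_I\gamma_I\phi_I(\xi)\phi_I(\xi')\Big),\tag{8}$$
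where $\xi,\xi'$ are independent draws of the component given $X=x$.

For $r\ge1$ define
$$\zeta_{rj}=\frac{1}{\ell^2t\,2^{j/2}}\sum_{i\in B_j}\xi_{ri}\xi'_{ri}.$$
Always $|\zeta_{rj}|\le2^{j/2}$. For $j\ge1$, Hoeffding's lemma shows that $\zeta_{rj}$ is centered and $1$-sub-Gaussian. So $\mathbb Ee^{\zeta_{rj}^2/4}\le2$ for all $j\ge0$.

The sum over the task index in (8) is at most $n_a\ell^2$ in absolute value. Consider one tuple of bands, and order the modes so that $j_1,j_2$ are the two largest. Bound the other $\zeta$'s by their maxima. The tuple then contributes to the exponent at most
$$2^pK^{-c_0}\ell^{2p+2}t^p\;2^{|j|/p-(j_1+j_2)/2}\,|\zeta_{1j_1}\zeta_{2j_2}|.$$
Here $|j|/p\le(j_1+j_2)/2$, and there are $O(\ell^p)$ tuples. Use $|\zeta\zeta'|\le(\zeta^2+\zeta'^2)/2$. The exponent in (8) is then at most $\eta$ times the average of $\zeta_{rj}^2/4$ over $(r,j)$, where $\eta\lesssim K^{-c_0}t^p$.

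For small $c$ we have $\eta\to0$. Jensen's inequality gives $1+\chi^2\le2^\eta\to1$, uniformly in $x$. ∎

**Proof of Theorem 3.1(a).** By exchangeability, it suffices to show that $\Pr(\min_l\|\hat F_l-F_1\|\le\ell^{-\alpha-2})\to0$. If $\nu<p(1-\tau)/(p-1)$, this follows from Lemmas 5.1 and 5.3.

Otherwise $\nu<1$. Reveal all the spatial factors. The loading vectors $(\xi_{k0a})_{k\le K}$ of different tasks are then independent Gaussians under the posterior. Each has covariance $(\mathrm{Id}+M)^{-1}$, where
$$M=\sum_{J\in\mathbb N^p}\sigma_J^{-2}\varphi_J\varphi_J^\top,\qquad \varphi_J=(\phi_J(\xi_k))_{k\le K}.$$
Split $M=M_1+M_2$ according to whether $v(J)\le N$ or not. By (2), $\operatorname{rank}M_1\lesssim N$ and $\mathbb E\operatorname{tr}M_2\lesssim N$.

The matrix $(\mathrm{Id}+M_2)^{-1}-(\mathrm{Id}+M)^{-1}$ has norm at most $1$ and rank at most $\operatorname{rank}M_1$. Also $\mathrm{Id}-(\mathrm{Id}+M_2)^{-1}\preceq M_2$. Hence
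$$\mathbb E\operatorname{tr}\big(\mathrm{Id}-(\mathrm{Id}+M)^{-1}\big)\lesssim N\le K^{1-c}.$$
By symmetry and Markov's inequality, with probability $1-o(1)$ the $n_a$ independent coordinates of $g_{10}$ have posterior variance at least $1/2$.

With probability $1-o(1)$, the revealed function $h=g_{11}\otimes\cdots\otimes g_{1p}$ has norm at least $1/\ell$. If $\|\hat F_l-F_1\|\le\ell^{-\alpha-2}$, then contracting $\hat F_l$ with $h/\|h\|^2$ gives a known vector within Euclidean distance $\sqrt{n_a}/\ell$ of $g_{10}$. Any such ball has posterior probability at most $O(1/\ell)^{n_a}$. A union bound over the $K$ outputs completes the proof. ∎

### 5.2 Computational Complexity Analysis

Fix a degree $D\le K$, a profile $x$ with $\|x\|_\infty\le\ell$, and the finite set of entries on which $f$ depends. Put $w_I=K/(K+\sigma_I^2)$. By (2), $\|w\|_2^2\lesssim n_aN$. Below, $w$ and $\sqrt w$ act on vectors entrywise.

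Distribute the noise evenly among the components. Then
$$S:=\sqrt w\,T=\sum_{k=1}^K\psi_k,\qquad\psi_k=\sqrt w\,\phi(\xi_k)+\sqrt{1-w}\,Z^{(k)},$$
with independent standard Gaussian vectors $Z^{(k)}$. The $\psi_k$ are independent and centered, with identity covariance.

All generating functions below are formal power series. Define
$$\mathsf m(y)=\mathbb Ee^{\langle y,\phi(\xi_1)\rangle},\qquad \mathsf m_x(y)=\mathbb E[e^{\langle y,\phi(\xi_1)\rangle}\mid X=x],\qquad \mathsf h(y)=\nabla\log\mathsf m(y)-y.$$
The series $\mathsf h$ has no constant or linear term. So $z=y+w\,\mathsf h(y)$ has a formal inverse $y(z)$. Write
$$G(z)=\frac{\mathsf m_x(y(z))}{\mathsf m(y(z))}=1+\sum_{j\ge1}\langle G_j,z^{\otimes j}\rangle.$$
The coefficient tensors $G_j$ need not be symmetric.

**Lemma 5.4 (certificate).** *If $f$ has degree at most $D$, then*
$$\big(\mathbb E[f\mid X=x]-\mathbb Ef\big)^2\le\operatorname{Var}(f)\sum_{j=1}^D\binom Kj^{-1}\sum_{I_1,\dots,I_j}G_j(I_1,\dots,I_j)^2\,w_{I_1}\cdots w_{I_j}.$$

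*Proof.* Let $\mathsf M(u)=\mathbb Ee^{\langle u,\psi_1\rangle}$, and let $\mathsf M_x$ be its conditional version. With $y=\sqrt w\,u$, we have $\mathsf M(u)=\mathsf m(y)\exp(\frac12\sum_I(1-w_I)u_I^2)$. It follows that
$$\sqrt w\,\nabla\log\mathsf M(u)=y+w\,\mathsf h(y),\qquad \mathsf M_x/\mathsf M=G(\sqrt w\,\nabla\log\mathsf M).$$
Define
$$\rho=1+\sum_{j=1}^D\binom Kj^{-1}\sum_{k_1<\dots<k_j}\big\langle G_j,\sqrt w\,\psi_{k_1}\otimes\cdots\otimes\sqrt w\,\psi_{k_j}\big\rangle.$$

Use independence and the identity $\mathbb E[\psi_ke^{\langle u,\psi_k\rangle}]=\mathsf M\,\nabla\log\mathsf M$. Through degree $D$ in $u$, they give
$$\mathbb E[\rho\,e^{\langle u,S\rangle}]=\mathsf M^KG(\sqrt w\,\nabla\log\mathsf M)=\mathsf M^{K-1}\mathsf M_x=\mathbb E[e^{\langle u,S\rangle}\mid X=x].$$
Hence $\mathbb E[f\mid X=x]-\mathbb Ef=\operatorname{Cov}(\rho,f)$.

The products $\psi_{k_1,I_1}\cdots\psi_{k_j,I_j}$ with $k_1<\dots<k_j$ are centered and orthonormal. So $\operatorname{Var}\rho$ is the double sum in the statement, and Cauchy–Schwarz applies. ∎

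To bound $G_j$, we track which indices are forced to agree. A *pattern* on $j$ slots consists of one partial matching of the slots for each mode. Its indicator equals $1$ at $(I_1,\dots,I_j)$ if, in each mode, matched slots have equal indices and unmatched slots have index at most $t$.

**Lemma 5.5.** *Let $B=(\ell(D+1))^{2(p+1)}$. For $j\le D$, one can choose $G_j$ so that $|G_j|$ is entrywise at most $(16B^2)^j$ times a convex combination of pattern indicators.*

*Proof.* Say that a scalar series is *dominated* by $\sum_ja_js^j$, written $\ll$, if it has the following property. For each $j\le D$, its coefficient tensor of degree $j$ can be chosen with absolute value at most $a_j$ times a convex combination of pattern indicators. For a vector-valued series, count the output index as an extra slot and require all matchings to be perfect.

Domination passes through the following operations, with the same operation applied to the dominating series.

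- Sums, and products of scalar series. For a product, take disjoint unions of patterns.
- Products of a vector series with a scalar series whose patterns are all perfect.
- Substitution of a vector series without constant term into a scalar or vector series.

To check substitution, fix a pattern for each factor. In each mode, the output slot of an inner factor is matched to one of its inputs. The summed index is therefore determined by the inputs, so at most one term survives. That input inherits the constraint on the outer slot, and the result is again a pattern. Multiplying a vector series by $w$ also preserves domination, since $0\le w\le1$.

There are at most $j^j$ partial matchings on $j$ slots. Each coordinate fixed by $x$ contributes at most $\ell$. With $\beta=Bs/(1-Bs)$, Wick's formula therefore gives
$$\mathsf m-1\ll\beta,\qquad\mathsf m_x-1\ll\beta,\qquad\nabla\mathsf m-y\ll Bs\,\beta.$$
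Only perfect matchings occur for $\mathsf m$, and $1/\mathsf m\ll1/(1-\beta)$. Consequently
$$\mathsf h=\frac{(\nabla\mathsf m-y)-(\mathsf m-1)y}{\mathsf m}\ll H(s):=\frac{2B^2s^2}{1-2Bs},\qquad\frac{\mathsf m_x}{\mathsf m}-1\ll\frac{2Bs}{1-2Bs}.$$

Iterating $y\leftarrow z-w\,\mathsf h(y)$ from $y=0$ gives $y(z)$ through degree $D$ after $D$ steps. The iterates are dominated by $\Lambda_0=0$ and $\Lambda_{i+1}(s)=s+H(\Lambda_i(s))$.

At $s_0=1/(16B^2)$ we have $H(2s_0)\le s_0$. By induction, $\Lambda_i(s_0)\le2s_0$ for all $i$. So $G-1$ is dominated by a series with nonnegative coefficients whose value at $s_0$ is at most $4Bs_0/(1-4Bs_0)\le1$. Its $j$th coefficient is at most $s_0^{-j}$. ∎

**Proof of Theorem 3.1(d).** For any pattern $\pi$ on $j$ slots,
$$\sum_{I_1,\dots,I_j}\mathbf 1_\pi\,w_{I_1}\cdots w_{I_j}\le\|w\|_2^j\,t^{(p+1)j/2}.\tag{9}$$
Indeed, the left side contracts $j$ copies of $w$ with at most $(p+1)j$ copies of the indicator vector of $[t]$. Each summation index occurs in exactly two distinct factors. Contract one factor at a time, along all indices it shares with the earlier ones. The Frobenius norm is submultiplicative under such contractions, which proves (9).

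A convex combination of indicators takes values in $[0,1]$, so it is at least its own square. Combine Lemmas 5.4 and 5.5 with (9) and $\binom Kj\ge(K/D)^j$:
$$\big(\mathbb E[f\mid X=x]-\mathbb Ef\big)^2\le\operatorname{Var}(f)\sum_{j\ge1}\Big(\frac{256\,B^4D\,t^{(p+1)/2}\,\|w\|_2}{K}\Big)^j.$$
We have $\|w\|_2/K\lesssim K^{(\tau+\nu-2)/2}$, and $\tau+\nu<2$. If $D,t\le K^c$ with $c$ small enough, the sum is at most $K^{-2c}$. ∎

## 6 Discussion

In this model, small prediction error is no evidence that the displayed components are real. For $0<\nu<\nu_{\rm stat}$, an accurate low-rank model exists, yet every estimator misses almost all true components at accuracy $(\log K)^{-\alpha-2}$.

The proofs also identify grids at which to factorize. About $K^{\nu_{\rm stat}/p}$ cells in each spatial mode suffice statistically. The efficient algorithm uses about $K$ cells in one mode and about $\max\{1,K/n_a\}$ in the other modes combined. In both algorithms the fine bands separate the components, and the coarse shapes are recovered from them.

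Several limits remain. We determine exponents only, and do not treat the boundary cases or the best error above the thresholds. Part (d) is unconditional for low-degree polynomials, but is only evidence about general polynomial-time algorithms. Our efficient algorithm has a large polynomial running time, and we have not tested it on data. It is open whether gradient training such as MRTL reaches $\nu_{\rm comp}$, and whether the thresholds persist with binary labels and non-uniform locations.
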